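\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inter}{int}

\title{The quantum complexity of strong products of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum complexity $\gamma(G)$ of a graph $G$ is the least output dimension
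of a quantum channel with confusability graph $G$. In the absence of isolated
vertices, it is the complex minimum semidefinite rank. Levene, Paulsen and
Todorov left open whether $\gamma$ is multiplicative for the strong product. We
show that it is not, and determine the extent of the failure: for every graph
$H$, the infimum of $\gamma(G\boxtimes H)/\gamma(G)$ over all graphs $G$ is the
projective rank of the complement of $H$. The same formula holds for the quantum
subcomplexity. For $k\ge l\ge3$, the least complexity of a product of graphs with
complexities at least $k$ and at least $l$ lies between $2k+3$ and $2k+8l-4$.
Finally, graphs of arbitrarily large complexity can have regularised complexity
arbitrarily close to $3$, and this constant is optimal.
\end{abstract}

\section{Introduction}

Since the work of Shannon \cite{shannon}, the zero-error theory of a classical
channel has been expressed through its \emph{confusability graph}, in which two
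inputs are adjacent if they can lead to the same output. Using two channels side
by side amounts to forming the strong product $G\boxtimes H$ of their graphs.
Duan, Severini and Winter \cite{dsw} extended this picture to quantum channels,
with operator systems in place of graphs and the tensor product in place of the
strong product.

Levene, Paulsen and Todorov \cite{lpt} studied how small the output of a channel
with a prescribed confusability graph can be. Their \emph{quantum complexity}
$\gamma(\cS)$ of an operator system $\cS\subseteq M_n$ is the least $k$ such that
$\cS$ is the confusability graph of a quantum channel $M_n\to M_k$. The
\emph{quantum subcomplexity} $\beta(\cS)$ asks only that the confusability graph
be contained in $\cS$. They proved that both parameters are submultiplicative,
and deduced that both bound the zero-error capacity. For a graph $G$, the number
$\beta(G)$ is the orthogonal rank of the complement $G^c$, while $\gamma(G)$ is
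the complex minimum semidefinite rank of $G$ plus the number of isolated vertices.

The same paper exhibits an operator system with $\gamma(\cS)=3$ and
$\gamma(\cS\otimes\cS)\le8$. It leaves open, in the discussion preceding
\cite[Proposition IV.12]{lpt}, whether the inequality
\begin{equation}\label{eq:sub}
\gamma(G\boxtimes H)\le\gamma(G)\gamma(H)
\end{equation}
can be strict for graphs. Equality holds in special cases, such as the product of
two paths (see \cite{na} for the real version), and we know of no earlier example
of strict inequality. For $\beta$ an example is easy to find, since $\beta(C_5)=3$
and $C_5\boxtimes C_5$ is covered by eight cliques. The difficulty with $\gamma$
is that every confusable pair of inputs has to remain confusable.

Our aim is to determine how far \eqref{eq:sub} is from an equality. The main
result (Theorem~\ref{th:main}) is that, for every graph $H$,
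\begin{equation}\label{eq:main}
\inf_G\frac{\gamma(G\boxtimes H)}{\gamma(G)}
=\inf_G\frac{\beta(G\boxtimes H)}{\beta(G)}=\xi_f(H^c),
\end{equation}
where $\xi_f$ is the projective rank of Man\v cinska and Roberson \cite{mr}. A
single sequence of graphs $G$ approaches both infima for all $H$, and the infima
do not change if $G$ is allowed to be an arbitrary operator system. It follows
that \eqref{eq:sub} is an equality for all $G$ precisely when
$\gamma(H)=\xi_f(H^c)$. This condition already fails for the path $P_4$ on four
vertices.

We also show that the complexity of a product can be linear in the complexities
of its factors. For $k\ge l\ge3$, its least value subject to $\gamma(G)\ge k$ and
$\gamma(H)\ge l$ lies between $2k+3$ and $2k+8l-4$ (Theorem~\ref{th:linear}). For
repeated uses of one channel the saving is greater still: for each $k\ge3$, the
infimum of $\lim_r\gamma(G^{\boxtimes r})^{1/r}$ over graphs with $\gamma(G)\ge k$
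is exactly $3$ (Corollary~\ref{cor:reg}). The graphs we construct have very many
vertices, and we make no attempt to control their size.

The closest earlier result is due to Hogben, Palmowski, Roberson and Severini
\cite{hprs}, who proved that $\xi_f(H^c)$ is the fractional minimum semidefinite
rank of $H$, defined by assigning subspaces to vertices in place of vectors. A
representation of $G\boxtimes H$ yields such an assignment for $H$; our task is to
go in the opposite direction. In form, \eqref{eq:main} resembles the theorem of
Hales \cite{hales} that $\sup_G\alpha(G\boxtimes H)/\alpha(G)$ is the fractional
packing number of $H$, where $\alpha$ is the independence number; see
\cite{adrsw} for other identities of this kind. The proof adapts two existing
techniques. One is the construction by Davies, Keller, Kleist, Smorodinsky and
Walczak \cite{dkksw} of families of circles whose orthogonality graphs have large
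chromatic number. The other is Lov\'asz's topological method \cite{lovasz}, which
was applied to orthogonal rank by Haviv \cite{haviv} and by Alishahi and Meunier
\cite{am}.

\medskip

Section~\ref{s:par} contains the definitions and the lower bounds. In
Section~\ref{s:lift} we replace an arbitrary graph by one described by a matrix of
rank at most three, while keeping its orthogonal rank. We use this in
Section~\ref{s:prod} to prove \eqref{eq:main}, and in Section~\ref{s:app} to treat
the two extremal problems. A topological lemma is proved in the Appendix.

\medskip

We write $[n]=\{1,\dots,n\}$, denote the standard basis vectors by $e_i$, and let
$M_n$ stand for the complex $n\times n$ matrices. Graphs are simple, have at least
one vertex, and are finite unless we say otherwise. For vertices $g,g'$ we write
$g\simeq g'$ if they are equal or adjacent. Thus $(g,h)\simeq(g',h')$ in
$G\boxtimes H$ if and only if $g\simeq g'$ and $h\simeq h'$.

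\section{Graph parameters and lower bounds}\label{s:par}

We shall work with the following parameters.

\begin{itemize}
\item[(a)] A \emph{representation} of a graph $G$ in $\C^k$ is a family of
non-zero vectors $(x_g)_{g\in V(G)}$ with $x_g\perp x_{g'}$ whenever
$g\not\simeq g'$. It is \emph{faithful} if no other pairs are orthogonal. The
least $k$ admitting a representation is $\beta(G)$, and the least $k$ admitting a
faithful one is $\gamma(G)$.

\item[(b)] A \emph{$(d,t)$-representation} of a graph $H$ is a family of
$t$-dimensional subspaces $V_h\subseteq\C^d$ with $V_h\perp V_{h'}$ whenever
$h\not\simeq h'$. We let $\beta_t(H)$ be the least $d$ for which one exists, and
put $\beta_f(H)=\inf_t\beta_t(H)/t$. This is the projective rank $\xi_f(H^c)$.

\item[(c)] In auxiliary graphs, denoted by $F$, it is more convenient for the
edges to record orthogonality. We then use the \emph{orthogonal rank}
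$\xi(F)=\beta(F^c)$.
\end{itemize}

An \emph{operator system} is a unital self-adjoint subspace of $M_n$. The
confusability graph of a quantum channel with Kraus operators $A_p$, where
$\sum_pA_p^*A_p=I$, is the operator system $\spn\{A_p^*A_q\}_{p,q}$. The operator
system of a graph $G$ is $\cS_G=\spn\{e_ge_{g'}^*: g\simeq g'\}$.

\begin{remark}\label{r:known}
{\bf (i)} Let $\pi\in\{\beta,\gamma\}$. Then $\pi(\cS_G)=\pi(G)$ for every graph
$G$, and $\pi$ is submultiplicative for tensor products of operator systems
\cite[Theorem IV.10 and Proposition IV.5]{lpt}. Also,
$\cS_{G\boxtimes H}=\cS_G\otimes\cS_H$.

\smallskip\noindent
{\bf (ii)} We have $\alpha(H)\le\beta_f(H)\le\beta(H)\le\gamma(H)\le|V(H)|$, and
$\gamma$ does not increase on passing to an induced subgraph. Since $\beta_t(H)$
is subadditive in $t$, the ratio $\beta_t(H)/t$ converges to $\beta_f(H)$
\cite[Corollary 2.15]{hprs}.
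\end{remark}

The easy half of \eqref{eq:main} comes from taking spans over the fibres of a
product, as in the proof that projective rank is multiplicative
\cite[Theorem 27]{cmrssw}.

\begin{proposition}\label{p:lower}
Let $\cS\subseteq M_n$ be an operator system, $H$ be a graph and
$\pi\in\{\beta,\gamma\}$. Then $\pi(\cS\otimes\cS_H)\ge\beta_f(H)\,\pi(\cS)$.
\end{proposition}

\begin{proof}
Let $k=\pi(\cS\otimes\cS_H)$, and let $A_p:\C^n\otimes\C^{V(H)}\to\C^k$ be Kraus
operators of a channel attaining this value. Define $A_{p,h}:\C^n\to\C^k$ by
$A_{p,h}x=A_p(x\otimes e_h)$, and let $V_h$ be the span of the ranges of the
$A_{p,h}$ as $p$ varies. For fixed $h$, these are Kraus operators of a channel
with output space $V_h$. Its confusability graph equals $\cS$ if $\pi=\gamma$, and
is contained in $\cS$ if $\pi=\beta$. Hence $\dim V_h\ge\pi(\cS)$. If
$h\not\simeq h'$, then $A_{p,h}^*A_{q,h'}=0$ for all $p,q$, so $V_h\perp V_{h'}$.
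Thus $H$ has a $(k,\pi(\cS))$-representation.
\end{proof}

We say that a matrix $M$ indexed by $V(G)$ \emph{has pattern $G$} if
$M_{g,g'}\ne0\iff g\simeq g'$. No positivity or symmetry is required.

\begin{lemma}\label{l:three}
If $\gamma(G)\ge3$, then $G$ contains an independent set of size three or an
induced $P_4$, and every matrix with pattern $G^{\boxtimes r}$ has rank at least
$3^r$.
\end{lemma}

\begin{proof}
Suppose that $G$ contains neither. Since $P_4$ is self-complementary, $G^c$ has no
triangle and no induced $P_4$. A shortest odd cycle in $G^c$ would contain one of
these, so $G^c$ is bipartite. Its components have diameter at most two, so each is
complete bipartite or a single vertex. Give each component an orthonormal basis of
$\C^2$, so that no two of the bases contain parallel vectors, and assign the two
basis vectors to the two sides of the component. This is a faithful representation
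of $G$ in $\C^2$, a contradiction.

There are therefore vertices $u_1,u_2,u_3,v_1,v_2,v_3$ with $u_i\simeq v_i$ for
all $i$ and $u_i\not\simeq v_j$ for $i<j$. Indeed, in an independent set we take
$u_i=v_i$, and in a path $1,2,3,4$ we take $u_i=i$ and $v_i=i+1$. In a matrix with
pattern $G^{\boxtimes r}$, the rows $(u_{i_1},\dots,u_{i_r})$ and the columns
$(v_{j_1},\dots,v_{j_r})$, ordered lexicographically, form a triangular submatrix
of size $3^r$ with non-zero diagonal entries.
\end{proof}

\begin{proposition}\label{p:2k+3}
If $\gamma(G)\ge3$ and $\gamma(H)\ge3$, then
$\gamma(G\boxtimes H)\ge2\gamma(G)+3$.
\end{proposition}

\begin{proof}
If $\alpha(H)\ge3$, then Proposition~\ref{p:lower} gives the bound $3\gamma(G)$,
which suffices. By Lemma~\ref{l:three}, we may thus assume that $H$ is the path
$1,2,3,4$. Let $(x_{g,h})$ be a faithful representation of $G\boxtimes H$ in
$\C^k$, and put $V_h=\spn\{x_{g,h}:g\in V(G)\}$. The spaces $V_1$ and $V_4$ are
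orthogonal, and each has dimension at least $\gamma(G)$. Let $Q$ be the projection
onto $(V_1\oplus V_4)^\perp$. Since $V_2\perp V_4$ and $V_3\perp V_1$, we have
\[
\ip{x_{g,2}}{x_{g',3}}=\ip{Qx_{g,2}}{Qx_{g',3}},\qquad g,g'\in V(G).
\]
These numbers form a matrix with pattern $G$, so $\rank Q\ge3$ by
Lemma~\ref{l:three}.
\end{proof}

\section{Lifts of graphs}\label{s:lift}

The last proof shows that $\gamma(G\boxtimes P_4)$ can be close to $2\gamma(G)$
only if some matrix with pattern $G$ has rank much smaller than $\gamma(G)$. In
this section we produce a large supply of such graphs.

\begin{definition}
A graph $G$ is a \emph{lift} of a graph $F$ if there are a map
$\rho:V(G)\to V(F)$ and vectors $a_g\in\R^2$ such that, for all $g,g'\in V(G)$,
\begin{equation}\label{eq:lift}
g\not\simeq g'\iff\ip{a_g}{a_{g'}}=1,
\qquad\text{and}\qquad
g\not\simeq g'\implies\rho(g)\rho(g')\in E(F).
\end{equation}
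\end{definition}

For a lift $G$, the matrix $(\ip{a_g}{a_{g'}}-1)$ has pattern $G$ and rank at most
three. It also has at most one negative eigenvalue, which will matter in
Section~\ref{s:prod}.

We construct lifts from lines in the hyperbolic plane. In the upper half-plane
model, a line is either a vertical ray with its foot on $\R$, or a semicircle with
centre $p\in\R$ and radius $r>0$. Two rays are never perpendicular, and a ray is
perpendicular to a semicircle exactly when its foot is the centre. Two semicircles
are perpendicular exactly when
\begin{equation}\label{eq:perp}
(p-p')^2=r^2+r'^2.
\end{equation}

Any finite set of lines can be moved by an isometry to a set of semicircles with
distinct centres. To see this, apply $z\mapsto1/(\theta-z)$, where $\theta\in\R$
is not an endpoint of any of the lines. The line with endpoints
$e,e'\in\R\cup\{\infty\}$ becomes a semicircle with centre
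$\frac12\big((\theta-e)^{-1}+(\theta-e')^{-1}\big)$. Distinct lines give distinct
rational functions of $\theta$, so all but finitely many $\theta$ will do.

Let $A$ be a finite non-empty set. A \emph{variable word} is an element $w$ of
$(A\cup\{*\})^N\setminus A^N$, and $w(z)$ denotes the result of replacing each $*$
in $w$ by $z$. The Hales--Jewett theorem \cite{hj} states that, given $A$ and a
finite set $C$, there is an $N$ such that every map $A^N\to C$ is constant on
$\{w(z):z\in A\}$ for some variable word $w$.

The next lemma follows the scheme of \cite[Sections 2 and 3]{dkksw}, which in turn
goes back to Tutte's triangle-free graphs of large chromatic number. There are two
differences. We keep track of a homomorphism to a prescribed graph, in the spirit
of the sparse incomparability lemma \cite{nz}. Also, all our centres lie on one
line, so the copies made in the inductive step cannot be moved apart, and unwanted
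right angles have to be excluded algebraically.

\begin{lemma}\label{l:ramsey}
Let $F$ be a graph and $C$ be a finite non-empty set. There are a finite set
$\Omega$ of hyperbolic lines and a map $\rho:\Omega\to V(F)$ with the following
properties.
\begin{itemize}
\item[(i)] Perpendicular lines are mapped to adjacent vertices.
\item[(ii)] For every $\kappa:\Omega\to C$ there is a map $c:V(F)\to C$ such that,
calling $g\in\Omega$ \emph{typical} when $\kappa(g)=c(\rho(g))$, every vertex of
$F$ is the image of a typical line, and every edge of $F$ is the image of a
perpendicular pair of typical lines.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $|V(F)|$. For one vertex, a single line suffices. Otherwise,
fix $v\in V(F)$ and let $(\Omega_0,\rho_0)$ satisfy the lemma for $F-v$. We may
assume that the lines $g\in\Omega_0$ are semicircles, with distinct centres $p_g$
and with radii $r_g$. Let $A\subseteq\R$ consist of the centres $p_g$ for which
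$\rho_0(g)$ is adjacent to $v$, together with one number that is not a centre.
Take $N$ from the Hales--Jewett theorem for $A$ and $C$. Choose
$\lambda\in(0,\infty)^N$ with coordinates algebraically independent over the field
generated by $A$ and all the $p_g$ and $r_g$.

For a variable word $w$, put $\lambda_w=\sum_{i:w_i=*}\lambda_i$ and
$\phi_w(z)=\lambda\cdot w(z)$. The map $\phi_w$ is multiplication by $\lambda_w>0$
followed by a real translation, so it is an isometry. Let $\Omega$ consist of
\begin{itemize}
\item the rays $\nu_x$ with foot $\lambda\cdot x$, for $x\in A^N$; and
\item the semicircles $\phi_w(g)$, with centre $\lambda\cdot w(p_g)$ and radius
$\lambda_wr_g$, for all variable words $w$ and all $g\in\Omega_0$.
\end{itemize}
By the choice of $\lambda$, the foot of $\nu_x$ determines $x$. Likewise, the
radius of $\phi_w(g)$ determines the positions of the stars in $w$, and its centre
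then determines $w$ and $g$. The listed lines are therefore distinct, and we may
set $\rho(\nu_x)=v$ and $\rho(\phi_w(g))=\rho_0(g)$.

To prove (i), suppose first that $\nu_x$ is perpendicular to $\phi_w(g)$. Then
$x=w(p_g)$, so $p_g\in A$. As the centres are distinct, $\rho_0(g)$ is adjacent to
$v$. Now suppose that $\phi_w(g)$ is perpendicular to $\phi_{w'}(g')$. By
\eqref{eq:perp},
\[
\big(\lambda\cdot(w(p_g)-w'(p_{g'}))\big)^2
=r_g^2\lambda_w^2+r_{g'}^2\lambda_{w'}^2 .
\]
By algebraic independence, this is an identity between quadratic forms in
$\lambda$. The left hand side has rank at most one, while the right hand side has
rank two unless $w$ and $w'$ have their stars in the same positions. So these
positions agree. The right hand side then involves only the starred variables, and
hence $w$ and $w'$ agree in the other positions too. Thus $w=w'$, the lines $g$
and $g'$ are perpendicular, and the inductive hypothesis applies.

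To prove (ii), let $\kappa:\Omega\to C$. Choose $w$ so that $\kappa$ is constant
on $\{\nu_{w(z)}:z\in A\}$, and let $c(v)$ be its value there. Define $c$ on $F-v$
by applying the inductive hypothesis to $\kappa\circ\phi_w$. Only the edges $uv$
remain to be checked. For such an edge, there is a typical line $\phi_w(g)$ with
$\rho_0(g)=u$. Then $p_g\in A$, and $\phi_w(g)$ is perpendicular to the typical
ray $\nu_{w(p_g)}$.
\end{proof}

\begin{theorem}\label{th:lift}
Every graph $F$ has a lift $G$ with $\beta(G)=\xi(F)$.
\end{theorem}

\begin{proof}
Composing a representation of $F^c$ with $\rho$ shows that $\beta(G)\le\xi(F)$ for
every lift $G$. If $\xi(F)=1$, take a single vertex $g$ with $a_g=0$. Otherwise,
let $k=\xi(F)-1$. By compactness, there is a $\delta>0$ such that every family of
unit vectors $(y_u)_{u\in V(F)}$ in $\C^k$ satisfies $|\ip{y_u}{y_v}|>2\delta$ for
some edge $uv$. Let $C$ be a finite $\delta$-net in the unit sphere of $\C^k$, and
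take $(\Omega,\rho)$ from Lemma~\ref{l:ramsey}. Let $G$ be the graph on $\Omega$
in which $g\not\simeq g'$ if and only if $g$ and $g'$ are perpendicular.

We may assume that all lines of $\Omega$ are semicircles. Put $q_g=p_g^2-r_g^2$.
After a dilation, we may also assume that $q_g\ne-1$ for all $g$. Setting
$a_g=(q_g+1)^{-1}(q_g-1,\,2p_g)$, we have
\[
(q_g+1)(q_{g'}+1)\big(1-\ip{a_g}{a_{g'}}\big)
=2\big((p_g-p_{g'})^2-r_g^2-r_{g'}^2\big)
\]
for all $g,g'$. By \eqref{eq:perp} and Lemma~\ref{l:ramsey}(i), $G$ is a lift of
$F$.

Suppose that $G$ has a representation by unit vectors $x_g\in\C^k$. Choose
$\kappa(g)\in C$ within distance $\delta$ of $x_g$, and take $c$ from
Lemma~\ref{l:ramsey}(ii). For every edge $uv$ of $F$, the vectors $c(u)$ and
$c(v)$ lie within $\delta$ of two orthogonal unit vectors, so
$|\ip{c(u)}{c(v)}|\le2\delta$. This contradicts the choice of $\delta$. Hence
$\beta(G)>k$.
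\end{proof}

\section{Products and projective rank}\label{s:prod}

We shall apply Theorem~\ref{th:lift} to graphs of Kneser type. Let $\Gamma$ be a
graph, possibly infinite, and let $\mathcal M$ be a matroid of finite rank $m\ge1$
on $V(\Gamma)$. Two subsets of $V(\Gamma)$ are \emph{joined} if every element of
one is adjacent to every element of the other. Let $K(\Gamma,\mathcal M)$ be the
graph whose vertices are the bases of $\mathcal M$, two bases being adjacent when
they are joined. Recall that a set is \emph{spanning} if it contains a basis.

\begin{lemma}\label{l:top}
Let $j\ge0$ be an integer, and suppose that every spanning set with at most $m+j$
elements is joined to some basis. Then $K(\Gamma,\mathcal M)$ has a finite induced
subgraph $F$ with $\xi(F)\ge j+2$.
\end{lemma}

The proof is given in the Appendix. For a complete graph and a uniform matroid,
this is the known lower bound on the orthogonal rank of a Kneser graph \cite{am}.

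We now come to the main construction. It first produces a representation of
$G\boxtimes H$ that need not be faithful, and then uses the vectors $a_g$ to make
it faithful at the cost of a few more dimensions.

\begin{theorem}\label{th:constr}
Let $s,b,t,L\in\N$ with $L\ge b$. There is a graph $G$ with
\begin{equation}\label{eq:betaG}
\beta(G)\ge t(L-b+1)-sb+1
\end{equation}
and with the following property. If $H$ is any graph with $\gamma(H)\le b$ that
has a $(d,t)$-representation using at most $s$ distinct subspaces, then
\[
\gamma(G\boxtimes H)\le dL+2b .
\]
\end{theorem}

\begin{proof}
We first build a countable graph $\Gamma_0$, each vertex of which has a
\emph{type} in $[s]$. Start with no vertices. At each stage, for every type and
every set $\sigma$ of fewer than $t$ vertices from earlier stages (including
$\sigma=\emptyset$), add a new vertex of that type and make it adjacent to the
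elements of $\sigma$. In the resulting graph, every set of fewer than $t$ vertices
has a common neighbour of each type.

Let $\Gamma$ have vertex set $[L]\times V(\Gamma_0)$, with $(i,p)$ adjacent to
$(i',p')$ if $i\ne i'$ or $pp'\in E(\Gamma_0)$. We say that $(i,p)$ lies in
\emph{block} $i$ and has the type of $p$. Let the bases of $\mathcal M$ be the
sets which, for each type, contain exactly $b$ elements of that type, lying in $b$
different blocks. This is a matroid of rank $m=sb$, being a direct sum of $s$
truncated partition matroids.

Let $\sigma\subseteq V(\Gamma)$ have fewer than $t(L-b+1)$ elements. Then there
are $b$ blocks, each containing fewer than $t$ elements of $\sigma$. In each of
them, choose a common neighbour of these elements of each type. The result is a
basis joined to $\sigma$. By Lemma~\ref{l:top} with $j=t(L-b+1)-sb-1$, there is a
finite induced subgraph $F$ of $K(\Gamma,\mathcal M)$ with
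$\xi(F)\ge t(L-b+1)-sb+1$. (If $j<0$, a single vertex will do.) Let $G$ be a lift
of $F$ given by Theorem~\ref{th:lift}, with map $\rho$ and vectors $a_g$. Then
\eqref{eq:betaG} holds.

Now let $H$ be as in the statement. Let $(z_h)$ be a faithful representation of
$H$ in $\C^b$, and let $(V_h)$ be the given $(d,t)$-representation. List the
subspaces it uses as $W_1,\dots,W_s$, with repetitions if necessary, and write
$V_h=W_{\tau(h)}$. A vertex of $\Gamma_0$ has fewer than $t$ neighbours from
earlier stages and none from its own. We can therefore choose, stage by stage,
non-zero vectors $y_p\in\C^d$ such that $y_p\in W_\tau$ if $p$ has type $\tau$,
and $y_p\perp y_{p'}$ if $pp'\in E(\Gamma_0)$.

Only finitely many $p$ occur in the vertices of $F$. Choose a linear functional
$f$ on $\C^d$ that vanishes on none of the corresponding $y_p$, and rescale these
vectors so that $f(y_p)=1$. Choose $c_1,\dots,c_L\in\C^b$, any $b$ of which are
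linearly independent, and define a linear map
\[
T:\C^L\otimes\C^d\to\C^b,\qquad T(e_i\otimes y)=f(y)c_i .
\]
Let $B\in V(F)$ and $h\in V(H)$. The elements of $B$ of type $\tau(h)$ lie in $b$
different blocks, so $T$ maps
\[
\spn\{e_i\otimes y_p:(i,p)\in B\text{ has type }\tau(h)\}\subseteq\C^L\otimes V_h
\]
onto $\C^b$. Choose $u_{B,h}$ in this span with $Tu_{B,h}=z_h$. Adjacent vertices
of $\Gamma$ give orthogonal vectors $e_i\otimes y_p$, and so
\begin{equation}\label{eq:u}
u_{B,h}\perp u_{B',h'}\quad\text{if }BB'\in E(F)\text{ or }h\not\simeq h'.
\end{equation}

For $0<\varepsilon<\|T\|^{-2}$, define
\[
x_{g,h}=(I-\varepsilon T^*T)^{1/2}u_{\rho(g),h}\ \oplus\
\sqrt\varepsilon\,(a_g\otimes z_h)\ \in\ \C^{dL}\oplus\C^{2b}.
\]
Since $Tu_{B,h}=z_h$, we have
\begin{equation}\label{eq:gram}
\ip{x_{g,h}}{x_{g',h'}}=\ip{u_{\rho(g),h}}{u_{\rho(g'),h'}}
+\varepsilon\big(\ip{a_g}{a_{g'}}-1\big)\ip{z_h}{z_{h'}} .
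\end{equation}
If $g\not\simeq g'$ or $h\not\simeq h'$, then both terms on the right vanish, by
\eqref{eq:lift} and \eqref{eq:u}. If $g\simeq g'$ and $h\simeq h'$, then the
coefficient of $\varepsilon$ is non-zero, so \eqref{eq:gram} vanishes for at most
one value of $\varepsilon$. Thus $(x_{g,h})$ is a faithful representation of
$G\boxtimes H$ for all but finitely many $\varepsilon$ in the interval.
\end{proof}

\begin{theorem}\label{th:main}
There is a sequence of graphs $(G_t)_{t\in\N}$ such that, for every graph $H$ and
for $\pi\in\{\beta,\gamma\}$,
\[
\lim_{t\to\infty}\frac{\pi(G_t\boxtimes H)}{\pi(G_t)}
=\inf_G\frac{\pi(G\boxtimes H)}{\pi(G)}
=\inf_{\cS}\frac{\pi(\cS\otimes\cS_H)}{\pi(\cS)}
=\xi_f(H^c).
\]
Here $G$ ranges over all graphs, and $\cS$ over all operator systems in matrix
algebras.
\end{theorem}

\begin{proof}
By Proposition~\ref{p:lower} and Remark~\ref{r:known}(i), all the ratios are at
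least $\beta_f(H)=\xi_f(H^c)$. Let $G_t$ be the graph of Theorem~\ref{th:constr}
with $s=b=t$ and $L=t^2$, so that $\beta(G_t)>t(t-1)^2$. If
$t\ge\max\{2,|V(H)|\}$, then $H$ satisfies the hypotheses of that theorem with
$d=\beta_t(H)$. Hence
\[
\frac{\pi(G_t\boxtimes H)}{\pi(G_t)}
\le\frac{\gamma(G_t\boxtimes H)}{\beta(G_t)}
\le\frac{t^2\beta_t(H)+2t}{t(t-1)^2},
\]
and the right hand side tends to $\beta_f(H)$ by Remark~\ref{r:known}(ii).
\end{proof}

\begin{corollary}\label{cor:univ}
Let $H$ be a graph and $\pi\in\{\beta,\gamma\}$. The following are equivalent:
\begin{itemize}
\item[(i)] $\pi(\cS\otimes\cS_H)=\pi(\cS)\pi(H)$ for every operator system $\cS$;
\item[(ii)] $\pi(G\boxtimes H)=\pi(G)\pi(H)$ for every graph $G$;
\item[(iii)] $\pi(H)=\xi_f(H^c)$.
\end{itemize}
\end{corollary}

\begin{proof}
Statement (ii) is a special case of (i), and it implies (iii) by
Theorem~\ref{th:main}. If (iii) holds, then (i) follows from
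Proposition~\ref{p:lower} and submultiplicativity.
\end{proof}

\begin{remark}
{\bf (i)} A perfect graph $H$ can be partitioned into $\alpha(H)$ cliques, so
$\beta_f(H)=\alpha(H)$. For such $H$, equality holds in \eqref{eq:sub} for all $G$
if and only if $\gamma(H)=\alpha(H)$. Since $\gamma(P_4)=3$ and $\alpha(P_4)=2$,
strict inequality does occur. This settles the question left open in \cite{lpt}.

\smallskip\noindent
{\bf (ii)} The saving for $P_4$ has no classical counterpart. The classical
complexity of $G$ is the intersection number $\inter(G)$, the least size of a set
having non-empty subsets $R_g$ with $R_g\cap R_{g'}\ne\emptyset\iff g\simeq g'$
\cite[Section II]{lpt}. We have $\inter(G\boxtimes P_4)=3\inter(G)$ for every $G$.
Indeed, given sets $R_{g,h}$ for $G\boxtimes P_4$, put $R_h=\bigcup_gR_{g,h}$. The
sets $R_h\cap R_{h+1}$, $h=1,2,3$, are disjoint because $P_4$ has no triangle. For
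each such $h$, the sets $(R_{g,h}\cup R_{g,h+1})\cap R_h\cap R_{h+1}$ represent
$G$. This gives one inequality, and products of sets give the other.
\end{remark}

\section{Applications to extremal products and powers}\label{s:app}

In Theorem~\ref{th:main} the factor $H$ is fixed. The error terms in
Theorem~\ref{th:constr} are small enough to let both factors grow. Put
\[
\mu(k,l)=\min\{\gamma(G\boxtimes H): G,H\text{ are graphs with }
\gamma(G)\ge k,\ \gamma(H)\ge l\}.
\]
Multiplicativity would give $\mu(k,l)=kl$.

\begin{theorem}\label{th:linear}
For all integers $k\ge l\ge3$, we have $2k+3\le\mu(k,l)\le2k+8l-4$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{p:2k+3}. For the upper bound, let $H$ consist
of two cliques of size $l$ with a perfect matching between them, and let $J\in M_l$
be the all-ones matrix. Take a basis of $\C^l$ with Gram matrix $I+J$. Its dual
basis has Gram matrix $I-J/(l+1)$, so the two bases together form a faithful
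representation of $H$. Every matrix with pattern $H$ has an invertible diagonal
submatrix of size $l$, and hence $\gamma(H)=l$.

Assigning $\C e_1$ to one clique and $\C e_2$ to the other gives a
$(2,1)$-representation of $H$ with two subspaces. Apply Theorem~\ref{th:constr}
with $s=2$, $b=l$, $t=1$ and $L=k+3l-2$. We obtain a graph $G$ with
$\gamma(G)\ge\beta(G)\ge k$ and $\gamma(G\boxtimes H)\le2L+2l=2k+8l-4$.
\end{proof}

We turn to powers of a single graph. As in the study of amortised covering numbers
\cite{kkn}, we use a short list of partial representations, each of which misses
only a small share of what is required.

\begin{theorem}\label{th:powers}
For all integers $k\ge3$ and $r\ge1$, there is a graph $G$, depending on $k$ and
$r$, with
\[
\gamma(G)\ge k\qquad\text{and}\qquad
\gamma(G^{\boxtimes r})\le3^r\big(2r(k-2)+1\big).
\]
In particular, there are graphs of arbitrarily large complexity with
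$\gamma(G\boxtimes G)\le36\gamma(G)$.
\end{theorem}

\begin{proof}
Put $j=k-2$ and $N=2rj+1$. Let $\Gamma$ be the complete graph on
$[N]\times\{+,-\}$, so that two sets are joined exactly when they are disjoint.
Let the bases of $\mathcal M$ be the sets of $m=N-j$ elements with distinct first
coordinates. A spanning set meets at least $N-j$ of the pairs
$\{i\}\times\{+,-\}$. If it has at most $m+j=N$ elements, then it contains at most
$j$ whole pairs, so its complement contains a basis. By Lemma~\ref{l:top} and
Theorem~\ref{th:lift}, the finite graph $K(\Gamma,\mathcal M)$ has a lift $G$ with
$\gamma(G)\ge\beta(G)\ge k$.

For $\varepsilon>0$, $i\in[N]$ and $g\in V(G)$, define $y^i_g\in\R^3$ by
\[
y^i_g=\begin{cases}
(\varepsilon a_g,\,1)&\text{if }(i,+)\in\rho(g),\\
(a_g,\,-\varepsilon)&\text{if }(i,-)\in\rho(g),\\
0&\text{otherwise.}
\end{cases}
\]
For each $g$, the last case occurs for exactly $j$ values of $i$. If $y^i_g$ and
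$y^i_{g'}$ are non-zero, their inner product is
\[
1+\varepsilon^2\ip{a_g}{a_{g'}},\qquad
\ip{a_g}{a_{g'}}+\varepsilon^2\qquad\text{or}\qquad
\varepsilon\big(\ip{a_g}{a_{g'}}-1\big),
\]
according as the signs are both $+$, both $-$, or different. Fix $\varepsilon$ so
that the first two expressions never vanish. If $g\simeq g'$, then
$\ip{y^i_g}{y^i_{g'}}\ne0$ whenever both vectors are non-zero. If
$g\not\simeq g'$, then $\rho(g)$ and $\rho(g')$ are disjoint, so equal signs
cannot occur, and $\ip{y^i_g}{y^i_{g'}}=0$ for every $i$.

For $\eta>0$ and $\mathbf g=(g_1,\dots,g_r)\in V(G)^r$, let
\[
x_{\mathbf g}=\bigoplus_{i=1}^N\eta^{i/2}\,
y^i_{g_1}\otimes\dots\otimes y^i_{g_r},
\qquad\text{so that}\qquad
\ip{x_{\mathbf g}}{x_{\mathbf g'}}
=\sum_{i=1}^N\eta^i\prod_{q=1}^r\ip{y^i_{g_q}}{y^i_{g'_q}} .
\]
If $\mathbf g\not\simeq\mathbf g'$, then every term vanishes. If
$\mathbf g\simeq\mathbf g'$ then, since $N>2rj$, there is an $i$ for which all
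$2r$ vectors in the product are non-zero. The sum is then a non-zero polynomial in
$\eta$. For all but finitely many $\eta$, we thus obtain a faithful representation
of $G^{\boxtimes r}$ in dimension $3^rN$.
\end{proof}

By submultiplicativity, the \emph{regularised complexity}
\[
\gamma^\infty(G)=\lim_{r\to\infty}\gamma(G^{\boxtimes r})^{1/r}
=\inf_{r\in\N}\gamma(G^{\boxtimes r})^{1/r}
\]
is well defined. It measures the output dimension needed per channel use.

\begin{corollary}\label{cor:reg}
For every integer $k\ge3$, we have
$\inf\{\gamma^\infty(G):G\text{ is a graph with }\gamma(G)\ge k\}=3$.
\end{corollary}

\begin{proof}
Lemma~\ref{l:three}, applied to Gram matrices, gives $\gamma^\infty(G)\ge3$
whenever $\gamma(G)\ge3$. The graph of Theorem~\ref{th:powers} satisfies
$\gamma^\infty(G)\le3(2rk)^{1/r}$, and this bound tends to $3$ as $r\to\infty$.
\end{proof}

\begin{remark}
Theorem~\ref{th:linear} determines the order of growth of $\mu(k,l)$ for all
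$k\ge l\ge3$, and shows that $\mu(k,l)\sim2k$ when $l=o(k)$. It does not determine
the leading constant when $k=l$, where it gives only $2k<\mu(k,k)<10k$.
\end{remark}

\appendix
\section{Orthogonal rank of graphs of Kneser type}

We prove Lemma~\ref{l:top}. Topological terms applied to a poset refer to its
order complex, and $(-1)$-connected means non-empty. We use the following standard
facts.

\begin{itemize}
\item[(T1)] The poset of non-empty independent sets of a finite matroid of rank
$q\ge1$ is $(q-2)$-connected \cite{bj-matroids}.

\item[(T2)] Pointwise comparable order-preserving maps are homotopic. An
order-preserving map $f:P\to Q$ is a homotopy equivalence if $f^{-1}(Q_{\ge x})$
is contractible for every $x\in Q$ (Quillen's fibre lemma). See
\cite[Section 10]{bj-top}.

\item[(T3)] A $(j-1)$-connected space with an involution admits an equivariant map
from the sphere $S^j$ with the antipodal involution. If there is a continuous odd
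map $S^j\to\R^n\setminus\{0\}$, then $n\ge j+1$ (the Borsuk--Ulam theorem). See
\cite[Sections 2.1 and 5.3]{matousek}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{l:top}]
Let $\mathcal U$ be the poset of finite spanning sets, ordered by inclusion, and
let $\mathcal L$ consist of those that are joined to some basis. Then $\mathcal L$
is closed downwards in $\mathcal U$, and contains every spanning set with at most
$m+j$ elements.

We claim that $\mathcal L$ is $(j-1)$-connected. For $D\in\mathcal U$, let
$\mathcal U_D$ and $\mathcal L_D$ consist of the members of $\mathcal U$ and
$\mathcal L$ contained in $D$. A map from a sphere has its image in a finite
subcomplex, so it suffices to prove the claim for each $\mathcal L_D$. This poset
is non-empty, and we pass from it to $\mathcal U_D$ by adding the missing sets
$\sigma$ one at a time, in order of increasing size. Each step attaches a cone
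over the poset of proper spanning subsets of $\sigma$. Taking complements in
$\sigma$ identifies that poset, with its order reversed, with the poset of
non-empty independent sets in the dual of the restriction $\mathcal M|\sigma$.
This dual has rank $|\sigma|-m\ge j+1$, so the base of the cone is
$(j-1)$-connected by (T1). Up to homotopy, each step therefore attaches cells of
dimension at least $j+1$, and does not change the homotopy groups in degrees below
$j$. As $\mathcal U_D$ has a largest element, it is contractible, and the claim
follows.

Let $\mathcal P$ be the poset of joined pairs
$(\sigma,\tau)\in\mathcal U\times\mathcal U$, ordered coordinatewise, and let
$f:\mathcal P\to\mathcal L$ be the first projection. Fix $\sigma\in\mathcal L$ and
a basis $B$ joined to it. On $f^{-1}(\mathcal L_{\ge\sigma})$, the comparisons
\[
(\sigma',\tau)\ge(\sigma,\tau)\le(\sigma,\tau\cup B)\ge(\sigma,B)
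\]
show that the identity is homotopic to a constant map. By (T2), $\mathcal P$ is
$(j-1)$-connected. By (T3), there is a map $S^j\to\mathcal P$ that is equivariant
for the involution $(\sigma,\tau)\mapsto(\tau,\sigma)$. By compactness, there is a
finite set $D$ such that the image lies in the subposet $\mathcal P_D$ of pairs of
subsets of $D$. Let $F$ be the subgraph of $K(\Gamma,\mathcal M)$ induced by the
bases contained in $D$.

We finish with the labelling used by Alishahi and Meunier \cite[Section 3]{am}.
Let $k=\xi(F)$, and choose non-zero vectors $x_B\in\C^k$, $B\in V(F)$, that are
orthogonal along the edges of $F$. Put $U(\sigma)=\spn\{x_B:B\subseteq\sigma\}$.
For $(\sigma,\tau)\in\mathcal P_D$, the spaces $U(\sigma)$ and $U(\tau)$ are
non-zero and orthogonal, hence distinct. Fix a total order on the subspaces that
occur, and label $(\sigma,\tau)$ by
\[
\pm\,e_{\dim U(\sigma)+\dim U(\tau)-1}\in\R^{k-1},
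\]
with the sign $+$ if and only if $U(\sigma)$ precedes $U(\tau)$. The involution
negates the label. Two comparable pairs with the same sum of dimensions give the
same pair of subspaces, so no chain carries two opposite labels. The affine
extension of the labelling to the order complex of $\mathcal P_D$ therefore never
vanishes. Composing, we obtain an odd map $S^j\to\R^{k-1}\setminus\{0\}$, and (T3)
gives $k\ge j+2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{adrsw} A. Ac\'in, R. Duan, D. E. Roberson, A. B. Sainz and A. Winter,
\emph{A new property of the Lov\'asz number and duality relations between graph
parameters}, Discrete Appl. Math. 216 (2017).

\bibitem{am} M. Alishahi and F. Meunier, \emph{Topological bounds for graph
representations over any field}, arXiv:1909.06823.

\bibitem{bj-matroids} A. Bj\"orner, \emph{The homology and shellability of
matroids and geometric lattices}, in Matroid Applications, Cambridge University
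Press, 1992.

\bibitem{bj-top} A. Bj\"orner, \emph{Topological methods}, in Handbook of
Combinatorics, Elsevier, 1995.

\bibitem{cmrssw} T. Cubitt, L. Man\v cinska, D. E. Roberson, S. Severini,
D. Stahlke and A. Winter, \emph{Bounds on entanglement assisted source-channel
coding via the Lov\'asz theta number and its variants}, arXiv:1310.7120.

\bibitem{dkksw} J. Davies, C. Keller, L. Kleist, S. Smorodinsky and B. Walczak,
\emph{A solution to Ringel's circle problem}, arXiv:2112.05042.

\bibitem{dsw} R. Duan, S. Severini and A. Winter, \emph{Zero-error communication
via quantum channels, non-commutative graphs and a quantum Lov\'asz theta
function}, arXiv:1002.2514.

\bibitem{hj} A. W. Hales and R. I. Jewett, \emph{Regularity and positional games},
Trans. Amer. Math. Soc. 106 (1963).

\bibitem{hales} R. S. Hales, \emph{Numerical invariants and the strong product of
graphs}, J. Combin. Theory Ser. B 15 (1973).

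\bibitem{haviv} I. Haviv, \emph{Topological bounds on the dimension of orthogonal
representations of graphs}, European J. Combin. 81 (2019).

\bibitem{hprs} L. Hogben, K. F. Palmowski, D. E. Roberson and S. Severini,
\emph{Orthogonal representations, projective rank, and fractional minimum positive
semidefinite rank: connections and new directions}, arXiv:1502.00016.

\bibitem{kkn} M. Karchmer, E. Kushilevitz and N. Nisan, \emph{Fractional covers
and communication complexity}, SIAM J. Discrete Math. 8 (1995).

\bibitem{lpt} R. H. Levene, V. I. Paulsen and I. G. Todorov, \emph{Complexity and
capacity bounds for quantum channels}, arXiv:1710.06456.

\bibitem{lovasz} L. Lov\'asz, \emph{Kneser's conjecture, chromatic number, and
homotopy}, J. Combin. Theory Ser. A 25 (1978).

\bibitem{mr} L. Man\v cinska and D. E. Roberson, \emph{Graph homomorphisms for
quantum players}, arXiv:1212.1724.

\bibitem{matousek} J. Matou\v sek, \emph{Using the Borsuk--Ulam Theorem},
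Springer, 2003.

\bibitem{na} H. Najafi and F. Abdollahi, \emph{Characterization of some classes of
graphs and their products as frame graph}, arXiv:2201.01640.

\bibitem{nz} J. Ne\v set\v ril and X. Zhu, \emph{On sparse graphs with given
colorings and homomorphisms}, J. Combin. Theory Ser. B 90 (2004).

\bibitem{shannon} C. E. Shannon, \emph{The zero error capacity of a noisy
channel}, IRE Trans. Inform. Theory 2 (1956).

\end{thebibliography}

\end{document}
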